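# Cost-Aware Measurement Order in Front-Door Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Staged designs for the linear front-door model measure treatment, mediator and response in their causal order. We ask when this order is the right one, allowing all rules that choose the next measurement from a unit's earlier values. At Gaussian mediator and response noise we prove a rearrangement inequality. Once the treatment is recorded, no design beats the best causal-order design with the lower of the two remaining prices assigned to the mediator. The inequality is sharp and holds for all effect sizes and mediator dimensions. Hence the mediator should precede the response at every parameter value if and only if it is no more expensive. The worst-case variance inflation from the causal order is $\max(1,c_1/c_2)$ for Gaussian noise and $1+c_1/c_2$ in general, where $c_1,c_2$ are the prices of mediator and response. If the treatment is optional too, the causal order fails even at equal prices: for weak effects, the mediator should come first.

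**Keywords:** Causal inference, experimental design, front-door estimation, non-monotone missingness, semiparametric efficiency

## 1 Introduction

The front-door formula recovers the effect of a treatment $X_t$ on a response $X_r$ through a mediator $X_M$, despite unobserved confounding. When measurements are costly, it can pay to leave records incomplete. Mareis and Drton (2026) optimize the probabilities of measuring $X_M$ after covariates and treatment, and then $X_r$ after $X_M$. They mention other orders as a possible source of gains. We determine when the causal order is exactly optimal, and how much it can lose otherwise.

Consider a cohort with stored specimens and archived charts. All variables have already taken their values, and the investigator pays only to read them. A response bought first may show that the mediator assay would be uninformative, and it is itself a noisy proxy for the mediator. Neither use is available in the causal order.

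The difficulty is that, under response-dependent sampling, efficient influence functions generally solve integral equations (Robins et al., 1995). Tao et al. (2020) obtain optimal two-phase designs for effects near zero. Zou et al. (2022) treat general effects for particular logistic regression estimators, and Wang et al. (2023) treat nonparametric models. These works fix which variable comes first, as does Mareis (2026) for instrumental variables. Gupta et al. (2024) choose among subsets of variables, but before seeing any value of the unit. Sampling the tails of a screening variable is classical in genetics (Darvasi and Soller, 1992; Sen et al., 2009). Our duality argument follows the equivalence theory of optimal design (Pukelsheim, 1993); see Bingham (2026) for Lagrangian duality in feature acquisition for prediction. The new ingredient is an explicit score that controls both orders at once, so that no integral equation has to be solved.

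**Contribution.**

- **Theorem 7** shows that reordering mediator and response achieves at most what exchanging their prices would achieve. The bound is attained when the mediator has no effect, and approached when its effect is large. Proposition 8 gives the exact worst-case losses.
- **Theorem 9** solves the problem for all three variables in the limit of weak effects, when the mediator has the lowest price. Starting with the mediator is optimal and beats every causal-order design. In an example with equal prices it reduces the variance by 32%, while no causal-order design reaches 15%.

## 2 Front-Door Model with Free Measurement Order

**Definition 1.** The linear front-door model of Mareis and Drton (2026) is
$$
\begin{aligned}
X_C&=\varepsilon_C, & X_t&=\beta_{tC}X_C+\varepsilon_t,\\
X_M&=\beta_{MC}X_C+aX_t+\varepsilon_M,\qquad & X_r&=\beta_{rC}X_C+b^\top X_M+\varepsilon_r,
\end{aligned}
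$$
with $a=\beta_{Mt}$ and $b=\beta_{rM}^\top$ in $\mathbb R^{d_M}$. The blocks $\varepsilon_C$, $\varepsilon_M$ and $(\varepsilon_t,\varepsilon_r)$ are independent, centered and square-integrable, with unknown densities. The causal effect is $\xi=a^\top b$. We assume $(a,b)\neq0$.

**Definition 2.** A *design* $D$ repeatedly selects an unmeasured block of a unit or stops. It may use the values already seen and an independent random seed. The record $O$ consists of the seed and the measured values, and $c(D)$ is its expected cost. We distinguish four classes.

- $\mathcal D_{\rm any}$: the baseline $X_{C,t}$ is measured at cost $c_0$. Then $X_M$ and $X_r$ are available in either order, at prices $c_1$ and $c_2$.
- $\mathcal D_{\rm cau}\subset\mathcal D_{\rm any}$: the response is available only after the mediator. These designs are described by propensities $\pi_1(X_{C,t}),\pi_2(X_{C,t,M})\in[0,1]$.
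- $\mathcal D_{\rm free}$: only $X_C$ is compulsory, at cost $c_C\geq0$. The treatment has price $c_t$, with $c_0=c_C+c_t$.
- $\mathcal D_{\rm med}\subset\mathcal D_{\rm free}$: after $X_C$, the design either stops, or measures $X_M$ and then selects a subset of $\{X_t,X_r\}$ in one step.

The prices $c_t,c_1,c_2$ are positive constants unless stated otherwise.

### 2.1 Practical Workflow

As in Mareis and Drton (2026), a design is planned at a working value of the distribution and applied independently to all units. Optimality refers to that distribution. The new records include $x_{Ctr}$, which cannot identify $\xi$ alone but can be informative alongside complete records.

## 3 Background on Efficient Estimation

Let $\dot\xi(s)$ be the derivative of $\xi$ along a regular submodel with full-data score $s$. An influence function for $D$ is a centered $\varphi(O)\in L^2$ with $\mathrm E[\varphi s]=\dot\xi(s)$ for all scores. The infimum $\mathrm{Var}_\infty(D)$ of $\mathrm E\varphi^2$ is the efficiency bound for regular asymptotically linear estimators (van der Vaart, 1998, Ch. 25).

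The event that a design stops with the set of blocks $S$ depends only on $X_S$ and the seed. On this event, therefore, $\mathrm E[s\mid O]=\mathrm E[s\mid X_S]$. Put $I_D(s)=\mathrm E[\mathrm E[s\mid O]^2]$. If $\dot\xi(s)=1$, $c(D)\le B$ and $\lambda\ge0$, the Cauchy–Schwarz inequality gives
$$
1/\mathrm{Var}_\infty(D)\le I_D(s)\le I_D(s)+\lambda\{B-c(D)\}.\tag{1}
$$

**Assumption 3.** At the true distribution, $\varepsilon_M$ is Gaussian and $\varepsilon_r\mid\varepsilon_t\sim\mathcal N(m(\varepsilon_t),\sigma^2)$.

The laws of $\varepsilon_C$ and $\varepsilon_t$ and the confounding function $m$ are unrestricted, and the model remains that of Definition 1. A fixed linear change of units gives $\mathrm{Var}(\varepsilon_t)=\sigma^2=1$ and $\mathrm{Var}(\varepsilon_M)=\mathrm{Id}$ at the truth. Write
$$
T=\varepsilon_t,\qquad U=\varepsilon_M,\qquad V=\varepsilon_r-m(\varepsilon_t).
$$
Then $X_C,T,U,V$ are independent. Throughout, $Z$ is standard normal.

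Differentiating the log-density shows that every score has the form $s_\vartheta+h(U)+k(X_C,T,V)$. Here $\mathrm E[h(U)U]=0$ because $\varepsilon_M$ stays centered, and for $\vartheta=(A,u,w)$,
$$
s_\vartheta=(AX_C+uT)^\top U+Vw^\top U,\qquad \dot\xi=\ell^\top\vartheta:=b^\top u+a^\top w .
$$
Each $s_\vartheta$ occurs as a score: shift $U$ along $AX_C+uT$ and $V$ along $w^\top U$. Rescaling $V$ and a component $U_1$ of $U$ adds any multiple of $U_1^2+V^2-2$ without changing $\dot\xi$.

It follows that $\varphi$ is an influence function whenever $\bar\varphi=\mathrm E[\varphi\mid X]$, viewed as a function of $(X_C,T,U,V)$, satisfies
$$
\bar\varphi\text{ is odd in }U,\qquad \mathrm E[\bar\varphi\mid U]\text{ is linear},\qquad \mathrm E[\bar\varphi s_\vartheta]=\ell^\top\vartheta\ \text{ for all }\vartheta.\tag{2}
$$

**Problem 4.** Fix an average budget $B$ with $c_0<B<c_0+\mathrm E[c_1+c_2]$. Compare, across the four classes, the optimal variances
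$$
\mathcal V_\bullet=\inf\{\mathrm{Var}_\infty(D):D\in\mathcal D_\bullet,\ c(D)\le B\}.
$$

In $\mathcal V_\bullet(c,c')$, the first argument is the price of the mediator and the second that of the response.

## 4 Optimized Measurement Order

Appendix A outlines how the results fit together, and Appendix B contains the proofs.

### 4.1 Mediator or Response First

We first record the causal-order benchmark in dual form, which is a routine application of design duality. Let $H_w(x)=\mathrm E(|w|^2Z^2-x)_+$.

**Lemma 5.** Under Assumption 3, for prices that are positive integrable functions of $X_{C,t}$,
$$
\frac1{\mathcal V_{\rm cau}(c_1,c_2)}=\min_{\ell^\top\vartheta=1,\ \lambda\ge0}\Big\{\lambda(B-c_0)+\mathrm E\big[|AX_C+uT|^2-\lambda c_1+H_w(\lambda c_2)\big]_+\Big\}.\tag{3}
$$

Given the baseline, the mediator reveals $U$ and the response reveals $b^\top U+V$. The next lemma compares all ways of buying the two. Let $U_1$ be the component of $U$ along $b$, in an arbitrary direction if $b=0$.

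**Lemma 6.** For all $b,w\in\mathbb R^{d_M}$ and $x,y\ge0$ there is $\kappa\in\mathbb R$, with $\kappa=0$ if $x\le y$, such that the following holds for every $u\in\mathbb R^{d_M}$. Let
$$
s=u^\top U+Vw^\top U-\kappa(U_1^2+V^2-2).
$$
Every rule $D$ that may buy $U$ at price $x$ and $b^\top U+V$ at price $y$ satisfies
$$
I_D(s)-\mathrm E[\text{price paid}]\le\big[|u|^2-\min(x,y)+H_w(\max(x,y))\big]_+ .
$$

The term in $\kappa$ perturbs the noise variances, and so hides part of the signal carried by the variance of the response. It matters that $\kappa$ does not depend on $u$, because the model does not let the mediator variance depend on the baseline.

**Theorem 7.** Let Assumption 3 hold.

(a) If $c_1\le c_2$, then $\mathcal V_{\rm any}=\mathcal V_{\rm cau}$. The prices may be positive integrable functions of $X_{C,t}$.

(b) If $c_2<c_1$, then
$$
\mathcal V_{\rm cau}(c_2,c_1)\le\mathcal V_{\rm any}(c_1,c_2)\le\mathcal V_{\rm cau}(c_1,c_2).
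$$

(c) At $b=0$, the first inequality in (b) is an equality and the second is strict.

(d) As $|b|\to\infty$ with everything else fixed, the ratio of the first two terms in (b) tends to one.

Parts (c) and (d) reach the same bound for different reasons. At $b=0$, the response serves only to screen units. For large $|b|$, it replaces the mediator. Nearly all followed-up records are then of type $x_{Ctr}$, and a small share of complete records estimates their confounding bias.

**Proposition 8.** Fix the prices. The supremum of $\mathcal V_{\rm cau}/\mathcal V_{\rm any}$ over budgets and distributions is $\max(1,c_1/c_2)$ under Assumption 3. Over the whole model it is $1+c_1/c_2$.

Thus Theorem 7(a) needs an assumption on the noise, however cheap the mediator is.

### 4.2 Mediator before Treatment

We now make the treatment optional. The full-data influence function is $U^\top(bT+aV)$. The mediator residual multiplies both terms, so one look at it screens for both regressions.

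**Theorem 9.** Let Assumption 3 hold with $T$ Gaussian and $m(T)=\gamma T$, and let $c_1\le\min(c_t,c_2)$. Put $(a,b)=\delta(\bar a,\bar b)$ and let $\delta\downarrow0$ with everything else fixed. Then $\delta^{-2}\mathcal V_{\rm free}$ and $\delta^{-2}\mathcal V_{\rm med}$ converge to the same limit $\mathcal V^\circ$, given by
$$
1/\mathcal V^\circ=\min_{\bar b^\top u+\bar a^\top w=1,\ \lambda\ge0}\big\{\lambda(B-c_C)+[\mathrm EF(U)-\lambda c_1]_+\big\},\tag{4}
$$
$$
F(U)=\max\Big\{0,\ (u^\top U)^2-\lambda c_t,\ \frac{((\gamma u+w)^\top U)^2}{1+\gamma^2}-\lambda c_2,\ (u^\top U)^2+(w^\top U)^2-\lambda(c_t+c_2)\Big\}.
$$
The quantity $\delta^{-2}\mathcal V_{\rm cau}$ does not depend on $\delta$, and it strictly exceeds $\mathcal V^\circ$ whenever $\bar a\ne0$.

The four entries of $F$ correspond to following the mediator with nothing, the treatment, the response, or both.

### 4.3 Back-Door Estimation

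For a single regression, the cause should still come first at equal prices. The reversal in Theorem 9 arises because two regressions share a variable.

**Corollary 10.** Consider estimating $a$ from $X_{C,t,M}$, with $d_M=1$, Gaussian $\varepsilon_t$ and $\varepsilon_M$, and only $X_C$ compulsory. No design beats the best treatment-first design with treatment price $\min(c_t,c_1)$ and mediator price $\max(c_t,c_1)$. This bound does not depend on $a$. It is the optimal variance if $c_t\le c_1$ or $a=0$.

In particular, optimized outcome-dependent sampling in Gaussian linear regression is most efficient at slope zero.

## 5 Numerical Illustration

In Theorem 9, take $d_M=1$, $\bar a=\bar b$ and $c_t=c_1=c_2=1$. Relative efficiency is $c(D)\mathrm{Var}_\infty(D)$ divided by its value $(c_0+2)(a^2+b^2)$ under complete sampling.

For a causal-order design, let $e=\mathrm E[\pi_1+\pi_1\pi_2]$ and $i=\mathrm E[\pi_1\pi_2U^2]$. Inequality (1) gives $\mathrm{Var}_\infty(D)\ge b^2+a^2/i$. Since $H_1(0.625)<0.623$,
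$$
i\le0.625\,\mathrm E[\pi_1\pi_2]+H_1(0.625)\,\mathrm E\pi_1\le0.625\,e .
$$
The relative efficiency is therefore at least
$$
\frac{(c_0+e)(1+1.6/e)}{2(c_0+2)}\ge\frac{(\sqrt{c_0}+\sqrt{1.6})^2}{2(c_0+2)} .
$$

Alternatively, measure every mediator, and complete the record when its residual on $X_C$ exceeds $z$ in absolute value. By Step 3 of Appendix B.5, such designs approach the relative efficiency
$$
\frac{c_0+2\mathrm P(|Z|>z)}{(c_0+2)\,\mathrm E[Z^2;|Z|>z]} .
$$

| Design | $c_C=0$ | $c_C=1$ |
|---|---|---|
| Any causal-order design | $\ge0.854$ | $\ge0.897$ |
| Mediator first, weak-effect limit | $0.680$ ($z=1$) | $0.802$ ($z=0.8$) |

Here, changing the order roughly doubles the largest saving available from tuning causal-order propensities.

## 6 Conclusion

Under Gaussian noise, a comparison of two prices certifies that the mediator should precede the response. No knowledge of the coefficients or of the confounding is needed. The corresponding rule for the treatment fails at weak effects.

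All results concern efficiency bounds of locally optimal designs. For $c_2<c_1$ and intermediate $b$, we bound the optimal variance but do not identify the optimal design. The three-variable problem is solved only in the weak-effect limit, under the price condition of Theorem 9.

## Appendix A. Structure of the Results

- Lower bounds on variances come from inserting one score into (1). Upper bounds come from explicit influence functions.
- Lemma 5 supplies a least favourable score for the causal order. Lemma 6 corrects it so that it works against all orders, which yields Theorem 7 and Corollary 10.
- Theorem 9 applies Lemma 6 at $\delta=0$ and then transfers both bounds to small $\delta$.

## Appendix B. Proofs

### B.1 Proof of Lemma 5: The Causal-Order Benchmark

For a finite-dimensional linear family of scores, write $I_D(s_\vartheta)=\vartheta^\top\mathbf I_D\vartheta$.

**Lemma 11.** Let $\mathcal D$ be closed under random mixing and contain some $D_0$ with $c(D_0)<B$ and $\mathbf I_{D_0}\succ0$. For $\ell\neq0$,
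$$
\sup_{c(D)<B,\ \mathbf I_D\succ0}\ \frac1{\ell^\top\mathbf I_D^{-1}\ell}=\min_{\ell^\top\vartheta=1,\ \lambda\ge0}\ \sup_{D\in\mathcal D}\big\{I_D(s_\vartheta)+\lambda(B-c(D))\big\}.
$$

*Proof.* The closure $\mathcal K$ of $\{(\mathbf I_D,c(D))\}$ is compact and convex. The objective is continuous, affine on $\mathcal K$ and convex in $(\vartheta,\lambda)$. By the minimax theorem (Sion, 1958), the right side equals the maximum of
$$
j(\mathbf I)=\inf_{\ell^\top\vartheta=1}\vartheta^\top\mathbf I\vartheta
$$
over $(\mathbf I,c)\in\mathcal K$ with $c\le B$. The function $j$ is concave and nonnegative. On positive definite matrices it is continuous and equals $1/(\ell^\top\mathbf I^{-1}\ell)$. Mixing a maximizer with a small weight on $D_0$, and approximating by designs, gives the left side. The term $D=D_0$ makes the supremum on the right coercive, so its minimum is attained. ∎

*Proof of Lemma 5.* A causal-order design has
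$$
I_D(s_\vartheta)=\mathrm E\big[\pi_1|AX_C+uT|^2+\pi_1\pi_2(w^\top U)^2\big].\tag{5}
$$
Maximizing $I_D(s_\vartheta)+\lambda(B-c(D))$ pointwise over $\pi_2$ and then over $\pi_1$ gives the objective in (3). Hence (1) proves "$\le$".

Averaging $\pi_2$ over $U\mapsto-U$ changes neither $\mathbf I_D$ nor $c(D)$. For such an even design with $\mathbf I_D\succ0$, let $\vartheta=\mathbf I_D^{-1}\ell$ and $\varphi=\mathrm E[s_\vartheta\mid O]$. Then
$$
\bar\varphi=\pi_1(AX_C+uT)^\top U+\pi_1\pi_2Vw^\top U
$$
satisfies (2), and $\mathrm E\varphi^2=\ell^\top\mathbf I_D^{-1}\ell$. Lemma 11 proves "$\ge$". ∎

At constant prices, a feasible causal-order design measures the response with probability at most $(B-c_0)/(c_1+c_2)<1$. So (5) also gives
$$
\sup\{I_D(s_\vartheta):D\in\mathcal D_{\rm cau},\ c(D)\le B\}<\mathrm Es_\vartheta^2\qquad\text{if }w\neq0.\tag{6}
$$

### B.2 Proof of Lemma 6: Exchanging the Prices

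We need two auxiliary lemmas. The first uses the sign-change argument of Karlin and Novikoff (1963).

**Lemma 12.** Let $Q$ be a finite sum of squares of affine functions of $Z$. Then $\mathrm E\phi(Q)\le\mathrm E\phi(\mathrm E[Q]Z^2)$ for every convex $\phi$ of at most linear growth.

*Proof.* By convexity and scaling, it suffices to treat $Q=(e+fZ)^2$ with $e^2+f^2=1$. The cases $f=0$ and $|f|=1$ are immediate. Otherwise, the ratio of the densities of $Q$ and $Z^2$ at $z>0$ is proportional to
$$
\exp\{z(1-f^{-2})/2\}\cosh(e\sqrt z/f^2).
$$
This ratio is log-concave, because $\tanh(r)/r$ decreases for $r>0$, and it tends to zero. The density difference is therefore nonnegative on a bounded interval and negative outside it.

Subtract from $\phi$ its chord over that interval. This leaves $\mathrm E\phi(Q)-\mathrm E\phi(Z^2)$ unchanged, since the means agree, and makes the integrand nonpositive. ∎

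Let $G(x)=\mathrm E\min(Z^2,x)=1-H_1(x)$ and $L(x)=x-G(x)$. Then $L'(x)=\mathrm P(Z^2\le x)$.

**Lemma 13.** Suppose $g=G(x)>1/2$. Put $y^*=5-g-2/g$ and $\alpha^*=1-\sqrt{2(1-g)}$. Then
$$
x\ge y^*,\qquad L(x)-L(y^*)\ge\alpha^{*2},\qquad x\ge(1+\alpha^*)^2/2 .
$$

*Proof.* For every $z$ we have $G(x)\le\mathrm E[Z^2;|Z|\le z]+x\,\mathrm P(|Z|>z)$. For the tail probabilities $1/4$ and $1/10$, the first term is $0.276\ldots$ and $0.560\ldots$, respectively. Hence
$$
x\ge4g-1.12\qquad\text{and}\qquad x\ge10g-5.7 .
$$
The function $y^*$ increases in $g$, so $1/2<y^*\le2$. Also $y^*\le3.5g-1$, because $4.5g+2/g\ge6$.

The function $2\alpha^{*2}$ is convex in $g$, with values $0$, $0.270\ldots$ and $2$ at $g=0.5$, $0.8$ and $1$. It is therefore at most $0.5g-0.12$ on $[0.5,0.8]$, and at most $10g-7.7$ on $[0.8,1]$. In both ranges we obtain $x\ge y^*+2\alpha^{*2}$. Since $L'(1/2)=0.520\ldots>1/2$, the first two claims follow.

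Finally, $\alpha^*\le2g-1$ gives $(1+\alpha^*)^2/2\le2g^2\le4g-1.12\le x$. ∎

*Proof of Lemma 6.* If $w=0$, take $\kappa=0$: any purchase yields at most $|u|^2$ and costs at least $\min(x,y)$. Otherwise, rescale $s$ and the prices so that $|w|=1$. With $\Lambda=|u|^2+1-x-y$, the claimed bound is
$$
[\Lambda+\max\{L(x),L(y)\}]_+ .
$$

After the first purchase, the second adds the conditional variance of $s$ to the information. It is worth making exactly when this variance exceeds its price. By backward induction, the best rule therefore has value $\max(0,\mathsf M,\mathsf R)$, where
$$
\begin{aligned}
\mathsf M&=\mathrm E\big[\mathrm E[s\mid U]^2\big]-x+\mathrm E(\mathrm{Var}(s\mid U)-y)_+,\\
\mathsf R&=\mathrm E\big[\mathrm E[s\mid R]^2\big]-y+\mathrm E(\mathrm{Var}(s\mid R)-x)_+ .
\end{aligned}
$$
Here $R=\rho U_1+\tau V$ is the standardized response, with $\tau=(1+|b|^2)^{-1/2}$ and $\rho=|b|\tau$.

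Split vectors into their components along $b$ and orthogonal to it, as in $U=(U_1,U_\perp)$. Put
$$
k=w_1\rho\tau,\qquad q=4k^2\in[0,1],\qquad \mu=|u|^2-\rho^2u_1^2,\qquad\kappa=\alpha k,
$$
with $\alpha\in[0,1]$ chosen below. Note that $\mu\ge\tau^2|u|^2\ge q|u|^2/4$.

*Mediator first.* We have $\mathrm E[s\mid U]=u^\top U-\kappa(U_1^2-1)$ and $\mathrm{Var}(s\mid U)=(w^\top U)^2+2\kappa^2$. Thus
$$
\mathsf M\le|u|^2+4\kappa^2-x+H_1(y)\le\Lambda+L(y)+\alpha^2.\tag{7}
$$

*Response first.* Let $W=\tau U_1-\rho V$. Then $R,W,U_\perp$ are independent standard Gaussians, and
$$
\begin{aligned}
s={}&u_1\rho R+(1-\alpha)k(R^2-1)+\{u_1\tau+w_1(\tau^2-\rho^2)R\}W\\
&+(u_\perp+\tau Rw_\perp)^\top U_\perp-\rho Ww_\perp^\top U_\perp-(1+\alpha)k(W^2-1).
\end{aligned}
$$
The first two terms form $\mathrm E[s\mid R]$. The other four are centered and orthogonal given $R$. Hence $\mathrm{Var}(s\mid R)=Q+q(1+\alpha)^2/2$, where
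$$
Q=\{u_1\tau+w_1(\tau^2-\rho^2)R\}^2+|u_\perp+\tau Rw_\perp|^2+\rho^2|w_\perp|^2,\qquad\mathrm EQ=1-q+\mu .
$$
Lemma 12 yields
$$
\mathsf R\le|u|^2-\mu+\tfrac q2(1-\alpha)^2-y+\mathrm E\big((1-q+\mu)Z^2+\tfrac q2(1+\alpha)^2-x\big)_+.\tag{8}
$$
Let $g=G(x)$. The following choice of $\alpha$ does not involve $u$.

*Case 1: $g\le1/2$, or $g>1/2$ and $y\ge y^*$.* By Lemma 13, this includes all $y\ge x$. Take $\alpha=0$, so that (7) bounds $\mathsf M$ as required. Put
$$
\nu=\min(|u|^2,2),\qquad\eta=\frac2{4-\nu}\in[1/2,1],\qquad\omega=q(1-\nu/4)\in[0,1].
$$
Then $1-q+\mu\ge1-\omega$ and $q/2=\omega\eta$. Use $(z-x)_+=z-\min(z,x)$ in (8), followed by concavity of the minimum and $x\ge g$. This gives
$$
\mathsf R\le|u|^2+1-y-\mathrm E\min\{(1-\omega)Z^2+\omega\eta,\ x\}\le|u|^2+1-y-\min(g,\eta).
$$
If $\eta\ge g$, the right side is $\Lambda+L(x)$. If $\eta<g$, then $g>1/2$ and $|u|^2=4-2/\eta$, so
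$$
\mathsf R\le5-\eta-2/\eta-y\le y^*-y\le0 .
$$

*Case 2: $g>1/2$ and $y<y^*$.* Take $\alpha=\alpha^*$. By (7) and Lemma 13, $\mathsf M\le\Lambda+L(x)$.

Removing $\mu Z^2$ from the expectation in (8) lowers it by at most $\mu$. By convexity and $(1+\alpha)^2/2\le x$, what remains is at most $(1-q)(1-g)$. Since $(1-\alpha)^2/2=1-g$,
$$
\mathsf R\le|u|^2-y+q(1-g)+(1-q)(1-g)=\Lambda+L(x).\qquad∎
$$

### B.3 Proof of Theorem 7: The Rearrangement Inequality

*Parts (a) and (b).* Let $(\vartheta,\lambda)$ minimize (3) for the prices $(\min(c_1,c_2),\max(c_1,c_2))$. Apply Lemma 6 conditionally on the baseline, with $x=\lambda c_1$, $y=\lambda c_2$, and $AX_C+uT$ in place of $u$.

The resulting $\kappa$ is zero in (a) and constant in (b). So $s=s_\vartheta-\kappa(U_1^2+V^2-2)$ is a score with $\dot\xi(s)=1$. Integrating over the baseline and using (1) gives
$$
\mathcal V_{\rm any}(c_1,c_2)\ge\mathcal V_{\rm cau}(\min(c_1,c_2),\max(c_1,c_2)).
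$$
The remaining inequality follows from $\mathcal D_{\rm cau}\subset\mathcal D_{\rm any}$.

*Part (c).* Let $D$ be a causal-order design of finite variance that is feasible at the prices $(c_2,c_1)$. Put $Z=a^\top U/|a|$, $p=\mathrm E\pi_1$ and $\omega(|Z|)=\mathrm E[\pi_1\pi_2\mid|Z|]\le p$. The score $Va^\top U/|a|^2$ in (1) shows that $\mathrm{Var}_\infty(D)\ge|a|^2/i$, where $i=\mathrm E[\omega(|Z|)Z^2]$.

At $b=0$ the response reveals $V$. Measure it with probability $p$, and then measure the mediator with probability $\omega(|V|)/p$. At the true prices, this costs what $D$ costs at the exchanged prices. The function $\mathbf 1\{\text{complete}\}Va^\top U/i$ satisfies (2) and has variance $|a|^2/i$. This proves the equality.

For strictness, let $(\vartheta,\lambda)$ minimize (3) at $(c_2,c_1)$. Since $a^\top w=1$, we have $w\neq0$, and then (1) and (6) force $\lambda>0$. The function $x+H_w(x)$ is strictly increasing. Passing to the prices $(c_1,c_2)$ therefore lowers the bracket in (3) by a positive constant. A small decrease of $\lambda$ keeps the bracket below its original value and strictly lowers $\lambda(B-c_0)$. Hence $\mathcal V_{\rm cau}(c_1,c_2)>\mathcal V_{\rm cau}(c_2,c_1)$.

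*Part (d).* Let $J(p)$ be the integral of $T^2$ over the event $\{|T|>z\}$ of probability $p$. This is the largest value of $\mathrm E[\pi_1T^2]$ subject to $\mathrm E\pi_1\le p$. With $p=\min\{1,(B-c_0)/c_2\}$, the score $Tb^\top U/|b|^2$ gives
$$
\mathcal V_{\rm cau}(c_2,c_1)\ge|b|^2/J(p).\tag{9}
$$

Take the tail event $E$ of probability $p'<p$. Measure the response on $E$. Then measure the mediator on a random fraction $\epsilon$ of these units, with $\epsilon$ small enough to meet the budget. Put
$$
\varphi=\mathbf 1_E\left[\frac{T(b^\top U+V)}{J(p')}+\frac{\mathbf 1\{\text{complete}\}}{\epsilon}\,V\Big(\frac{a^\top U}{p'}-\frac T{J(p')}\Big)\right].
$$
Then $\bar\varphi=\mathbf 1_E\{Tb^\top U/J(p')+Va^\top U/p'\}$ satisfies (2), and $\mathrm E\varphi^2=|b|^2/J(p')+O(|b|)$. Let $|b|\to\infty$ and then $p'\uparrow p$. Together with (b) and (9), this shows that both variances are asymptotic to $|b|^2/J(p)$. ∎

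### B.4 Proof of Proposition 8: Worst-Case Losses

*Upper bounds.* Applying a design only to a random fraction $p$ of the units multiplies $c(D)-c_0$ by $p$. By inverse weighting, it multiplies the variance by at most $1/p$. For $c_2<c_1$, this gives $\mathcal V_{\rm cau}(c_1,c_2)\le(c_1/c_2)\mathcal V_{\rm cau}(c_2,c_1)$. Theorem 7 then yields the first bound.

For general errors, modify a design by measuring the mediator just before any request for the response alone. The modified design is in causal order and observes at least as much. Its cost beyond the baseline grows by a factor of at most $1+c_1/c_2$. Thinning yields the second bound.

*Sharpness under Assumption 3.* Let $c_2<c_1$ and let $T$ be Gaussian, so that $J(p)\sim2p\log(1/p)$ as $p\downarrow0$. Use (9) with the prices exchanged, and Theorem 7(d). For small $B-c_0$, the lower limit of the ratio as $|b|\to\infty$ is at least
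$$
J\big((B-c_0)/c_2\big)\big/J\big((B-c_0)/c_1\big).
$$
This tends to $c_1/c_2$ as $B\downarrow c_0$.

*Sharpness in general.* Take $d_M=1$, $a=1$, $b=0$ and $B-c_0\le c_2$. Let $U=\varepsilon_M$ and $V=\varepsilon_r$ have smooth symmetric densities with finite Fisher information, with $V$ independent of $T$. Choose $\mathrm EU^2=1$ and $|U|\le1+\epsilon$. Let the density of $V$ be constant on an interval of probability $1-\epsilon$, and scale $V$ so that its location score $\psi$ has $\mathrm E\psi(V)^2=1$.

The function $s=U\psi(V)$ is a score with $\dot\xi(s)=1$. Every score $s'$ equals $\dot\xi(s')s$ plus functions of $(X_C,T,U)$ and of $(X_C,T,V)$, and these are orthogonal to $s$. So $s$ is also a full-data influence function.

A causal-order design has $\mathrm E[s\mid O]=s\mathbf 1\{\text{complete}\}$, and its decisions are independent of $V$. By (1),
$$
\mathcal V_{\rm cau}\ge\frac{c_1+c_2}{(1+\epsilon)^2(B-c_0)} .
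$$
Now measure the response with probability $p=(B-c_0)/(c_2+\epsilon c_1)$, and the mediator only if $\psi(V)\ne0$. This reveals $s$ with probability $p$, so $\mathcal V_{\rm any}\le1/p$. Let $\epsilon\downarrow0$. ∎

### B.5 Proof of Theorem 9: Starting with the Mediator

The residuals of $(X_t,X_M,X_r)$ given $X_C$ are
$$
Y=\big(T,\ aT+U,\ b^\top(aT+U)+\gamma T+V\big).
$$
They are independent of $X_C$. We write designs as rules in terms of $Y$ and treat $X_C$ as part of the seed. At $\delta=0$, the residuals are $Y^0=(T,U,\gamma T+V)$. We use the scores $s_\vartheta=Tu^\top U+Vw^\top U$ and put $\bar\ell=(\bar b,\bar a)$.

*Step 1: the best first measurement at $\delta=0$.* Fix $\vartheta$ and $\lambda$. The value of a design is $I_D(s_\vartheta)-\lambda(c(D)-c_C)$.

Given $U$, the score is linear in the Gaussian pair $(T,V)$. Its conditional variances do not depend on the values of later measurements, so these can be chosen in one step. The best value after starting with the mediator is thus $\mathsf M=\mathrm EF(U)-\lambda c_1$, and a rule even in $U$ attains it.

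Put $f=((w^\top U)^2-\lambda c_2)_+$ and $K=\mathrm Ef$. By Lemma 6 with $b=0$, starting with the treatment has value at most
$$
\mathsf T=\mathrm E[|u|^2T^2+K-\lambda c_1]_+-\lambda c_t .
$$
Let $E=\{(u^\top U)^2+K>\lambda c_1\}$. Then
$$
\begin{aligned}
\mathsf M&\ge\mathrm E[(u^\top U)^2+f-\lambda c_t]_+-\lambda c_1\\
&\ge\mathrm E[(u^\top U)^2+f-\lambda c_1]_+-\lambda c_t\\
&\ge\mathrm E\big[\mathbf 1_E\{(u^\top U)^2+f-\lambda c_1\}\big]-\lambda c_t\ \ge\ \mathsf T .
\end{aligned}\tag{10}
$$
The second inequality uses $c_1\le c_t$. For the last, $\mathrm E[f\mid u^\top U]$ is even and convex, hence nondecreasing in $|u^\top U|$. Therefore $\mathrm{Cov}(\mathbf 1_E,f)\ge0$. Moreover, $u^\top U$ has the law of $|u|T$.

To treat starting with the response, rotate $(T,V)$ so that its first coordinate is proportional to $\gamma T+V$. The score keeps its form, and the treatment then reveals the second coordinate. The same argument applies with $c_t$ and $c_2$ interchanged. Hence the best value over $\mathcal D_{\rm free}$ is $\max(0,\mathsf M)$.

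We also claim that
$$
\mathsf T<\mathsf M\qquad\text{if }w\ne0\text{ and }\lambda>0.\tag{11}
$$

- If $\mathrm P(E)=1$, the third inequality in (10) is strict, since the bracket is negative near $U=0$.
- If $\mathrm P(E)<1$ and $w\notin\mathrm{span}(u)$, it is strict since $f$ is essentially unbounded on $E^c$.
- Otherwise $\mathbf 1_E$ and $f$ are nonconstant nondecreasing functions of $|w^\top U|$. Their covariance is positive, so the last inequality is strict.

*Step 2: lower bound.* Let $q_S(y)\in[0,1]$ be the probability that a design stops with the set $S$ when $Y=y$. Its value at $\delta$ is
$$
\sum_S\int q_S(y)\{m_{S,\delta}(y)^2-\lambda c_S\}\,p_\delta(y)\,dy .
$$
Here $c_S$ is the price of $S$, $p_\delta$ is the Gaussian density of $Y$, and $m_{S,\delta}(Y)=\mathrm E[s_\vartheta\mid Y_S]$. Each $m_{S,\delta}$ is a quadratic polynomial with coefficients continuous in $\delta$. By dominated convergence, the value converges as $\delta\downarrow0$, uniformly over designs.

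Apply (1) to the score $s_\vartheta/\delta$ and the multiplier $\lambda/\delta^2$, where $(\vartheta,\lambda)$ minimizes (4). Step 1 gives $\liminf\delta^{-2}\mathcal V_{\rm free}\ge\mathcal V^\circ$.

*Step 3: upper bound.* Apply Lemma 11 at $\delta=0$ to the designs in $\mathcal D_{\rm med}$ that are even in $U$ and ignore $X_C$. It shows that the minimum in (4) exists. It also provides such a design with $c(D)<B$, $\mathbf I_D\succ0$, and $\bar\ell^\top\mathbf I_D^{-1}\bar\ell$ arbitrarily close to $\mathcal V^\circ$. For $\vartheta=\mathbf I_D^{-1}\bar\ell$, define
$$
\psi(O)=m_{S,0}(Y_S),\qquad\Psi(Y)=\mathrm E[\psi\mid X]=\sum_Sq_S(Y)m_{S,0}(Y_S).
$$
Then $\Psi(Y^0)=Tf_1(U)+Vf_2(U)$ with odd functions $f_1,f_2$, and $\mathrm E[\Psi(Y^0)s_{\vartheta'}]=\bar\ell^\top\vartheta'$ for all $\vartheta'=(u',w')$. As $X_C$ is centered and independent of $(T,U,V)$, the function $\delta\Psi(Y^0)$ satisfies (2) at every $\delta$.

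Run $D$ at $\delta>0$, but complete the record with a small fixed probability $\epsilon$. This design lies in $\mathcal D_{\rm med}$ and is feasible for small $\delta$. Put
$$
\varphi=\delta\big[\psi+\epsilon^{-1}\mathbf 1\{\text{chosen for completion}\}\{\Psi(Y^0)-\Psi(Y)\}\big].
$$
Then $\bar\varphi=\delta\Psi(Y^0)$, so $\varphi$ is an influence function.

For small $\delta$, the densities $p_\delta$ are bounded by a multiple of one Gaussian density. The function $\Psi$ grows at most quadratically, so continuous functions of compact support approximate it in $L^2$ of that density. Since $Y\to Y^0$, it follows that $\Psi(Y)\to\Psi(Y^0)$ in $L^2$. Hence $\delta^{-2}\mathrm E\varphi^2\to\bar\ell^\top\mathbf I_D^{-1}\bar\ell$, and $\limsup\delta^{-2}\mathcal V_{\rm med}\le\mathcal V^\circ$. As $\mathcal V_{\rm free}\le\mathcal V_{\rm med}$, both limits follow.

*Step 4: strict improvement.* By homogeneity of (3), $\delta^{-2}\mathcal V_{\rm cau}$ is constant. It is at least $\mathcal V^\circ$, because $\mathcal D_{\rm cau}\subset\mathcal D_{\rm free}$. Suppose that equality holds.

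Let $\Gamma(\vartheta')$ be the supremum in (6) for $s_{\vartheta'}$. By (1), $\Gamma(\vartheta')\ge1/\mathcal V^\circ$ whenever $\bar\ell^\top\vartheta'=1$. For a minimizer $(\vartheta,\lambda)$ of (4),
$$
\Gamma(\vartheta)\le\lambda(B-c_C)+\mathsf T\le\lambda(B-c_C)+\max(0,\mathsf M)=1/\mathcal V^\circ .
$$
So equality holds throughout. In particular, $\vartheta$ minimizes $\Gamma$ on the hyperplane, and $\mathsf T\ge\mathsf M$.

If $w=0$, take $\vartheta'=((1-\epsilon)u,\ \epsilon\bar a/|\bar a|^2)$. For small $\epsilon$, (5) gives
$$
\Gamma(\vartheta')\le(1-\epsilon)^2\Gamma(\vartheta)+\epsilon^2/|\bar a|^2<\Gamma(\vartheta),
$$
which is impossible. So $w\ne0$. If $\lambda=0$, then $\Gamma(\vartheta)=\mathrm Es_\vartheta^2$, contradicting (6). Thus (11) applies and contradicts $\mathsf T\ge\mathsf M$. ∎

### B.6 Proof of Corollary 10: Back-Door Estimation

Every score is $\dot a\,TU$ plus functions of $(X_C,T)$ and of $(X_C,U)$. Consider a treatment-first design that yields a complete record with probability $\omega(|T|)$. It has the influence function $\mathbf 1\{\text{complete}\}TU/i$, with variance $1/i$, where $i=\mathrm E[\omega(|T|)T^2]=I_D(TU)$. By Lemma 11 and (1), the best reciprocal variance of treatment-first designs at the rearranged prices is
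$$
\min_{\lambda\ge0}\big\{\lambda(B-c_C)+[H_1(\lambda\max(c_t,c_1))-\lambda\min(c_t,c_1)]_+\big\}.
$$
This does not involve $a$.

Apply Lemma 6 with $(T,U,a)$ in the roles of $(U,V,b)$, and with $u=0$ and $w=1$. Together with (1), it shows that the displayed quantity bounds the reciprocal variance of every design at the true prices.

If $c_t\le c_1$, the prices are unchanged, so the bound is the optimum. If $a=0$ and $c_1<c_t$, interchange $T$ and $U$ in the designs above. ∎
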